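# Depth Versus Lifting: Kolmogorov–Arnold Networks of Width 4n/3 + O(1) Approximate Every Vector Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deep Kolmogorov–Arnold networks (KANs) of width $\lceil 4n/3\rceil+2$ approximate every continuous vector field on $\mathbb R^n$, uniformly on compact sets. The previous bound, inherited from multilayer perceptrons (MLPs), was $2n$. Depth cannot remove the remaining excess: for infinitely many $n$, some polynomial vector field requires KAN width greater than $26n/21$, whatever the depth and the edge functions. The same field requires width greater than $13n/7$ in an MLP with arbitrary continuous activations. We also determine the cost of converting between the two architectures. MLPs of width $\lfloor 3w/2\rfloor+1$ approximate every KAN of width $w$, and this is optimal up to an additive constant.

## Introduction

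This work asks how far the state of a dynamical system must be lifted before a Kolmogorov–Arnold network [1] can model its vector field. A KAN layer only adds up univariate functions of its inputs. Interactions between state variables must therefore be supplied as extra features or assembled over several layers.

Slote, Fish, and Bollt [2] take the first route. Their KANDy architecture applies a single layer to a lifted state. They support this choice with algebraic obstructions for narrow deep KANs applied to the Lorenz system, and with an experiment on the Hopf fibration which suggests a topological obstruction as well. Behind both lies a general question: if depth is free, how many coordinates must a KAN carry to model every vector field on $\mathbb R^n$?

The natural guess is about $2n$. This is the size of the hidden layer in Kolmogorov's theorem [3], and it is the cost of storing the state beside its derivative. We prove that about $4n/3$ coordinates suffice, and that $1.23n$ coordinates do not suffice in general.

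### Recent Work

In Hanin and Sellke [4], ReLU networks of width $n+m$ are shown to approximate all continuous maps $\mathbb R^n\to\mathbb R^m$. In Hwang [5], width $\max(2n+1,m)$ is obtained by approximating diffeomorphisms, and Zhou, Zhou, and Yang [6] prove both bounds for residual networks. These bounds pass to KANs and are the best we know of for them. For vector fields they give $2n$.

In Chu and Weinkove [7], odd homotopies show that $2n$ is necessary for MLPs with monotone activations when $n\in\{2,3,4,7,8\}$. Their argument uses the fact that such networks are limits of projected embeddings of the same width, which fails for KANs. For unrestricted activations, Cai [8] gives the lower bound $\max(n,m)$. In Ismailov [9], universal dictionaries of KAN edge functions are characterized without a width constraint. In Wang et al. [10], spline KANs are converted exactly into MLPs whose width grows with the spline grid.

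### Our Contribution

We prove that (i) KANs of width $\max(m,\lceil 4n/3\rceil+2)$ are universal for maps $\mathbb R^n\to\mathbb R^m$ (Theorem 7), (ii) a topological obstruction forces a linear number of extra coordinates at every depth, for infinitely many $n$ (Theorem 12), and (iii) the worst-case MLP width needed to approximate a KAN of width $w$ is $3w/2+O(1)$ (Theorem 10). Consequently, for every $n\ge35$, KANs are universal for vector fields at a width where MLPs are not, whatever continuous activations they use. All proofs are in the appendix.

## Mathematical Background

We first fix the network classes, then revisit the Lorenz system, and finally list the results that we quote.

### Kolmogorov–Arnold Networks and Width

A KAN layer is a map

$$L:\mathbb R^p\to\mathbb R^{p'},\qquad L(u)=\sum_{i=1}^p f_i(u_i),$$

where each $f_i:\mathbb R\to\mathbb R^{p'}$ is continuous. A KAN is a finite composition of layers. An MLP alternates affine maps with coordinatewise continuous activations, which may differ from neuron to neuron. As in [7], the *width* is the largest dimension that occurs, including input and output.

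Approximation always means uniform approximation on compact sets. Maps approximable at a given width are closed under composition and limits. Let $w_{\rm KAN}(n,m)$ and $w_{\rm MLP}(n,m)$ be the least widths at which every continuous map $\mathbb R^n\to\mathbb R^m$ is approximable. Restricting the edge functions to polynomials or to splines does not change $w_{\rm KAN}$.

The operations $u^+=\max(u,0)$, $u^-=(-u)^+$, $|u|$, $\min$, and $\operatorname{med}$ (the median of three vectors) act coordinatewise. We write $\mathbf 1=(1,\dots,1)$. A set of coordinates *determines* a subspace if no nonzero vector of the subspace vanishes on that set.

### Lorenz System

The Lorenz field is $(\sigma(y-x),\ x(\rho-z)-y,\ xy-\beta z)$. The width-three obstruction in [2] assumes that its quadratic terms come from three squared linear forms. Without that assumption, depth does overcome the obstruction. Put

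$$a=y-x,\quad c=\tfrac14\big((x+y)^2-a^2\big)-\beta z,\quad s=x+\tfrac a3,$$

$$r=\tfrac12\big(c+\tfrac{a^2}3+\beta(\rho-1)\big),\quad g=s^3-s^2+(s-r)^2,\quad h=r-\tfrac a3 .$$

Each arrow in

$$(x,y,z)\mapsto(x+y,a,z)\mapsto(x,a,c)\mapsto(s,s-r,a)\mapsto(g,h,a)$$

is a polynomial KAN layer. A fifth layer returns the field exactly:

$$\dot x=\sigma a,\qquad \dot y=-a-\tfrac1\beta\big(g-h^2+\tfrac{a^2}9-\tfrac{a^3}{27}\big),\qquad \dot z=2h+\tfrac{2a}3-\tfrac{a^2}3-\beta(\rho-1).$$

A proof that lifting is necessary therefore needs other fields and another invariant.

### Topological Tools

We use four published results.

**(T1)** If $w>n$, every continuous map $\mathbb R^n\to\mathbb R^w$ is approximable by smooth immersions [11], which may be taken to have normal crossings [12, §III.3]. For such an immersion, the ordered $r$-tuples of distinct points with a common image form a manifold of dimension $rn-(r-1)w$. It is empty if this number is negative.

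**(T2)** For $q\ge 4$, the space of ordered triples of probability vectors in $\mathbb R^q$ with pairwise disjoint supports is $(q-4)$-connected [13].

**(T3)** If $U\subset\mathbb R^n$ is open, every continuous map $U\to GL_n(\mathbb R)$ is homotopic to the derivative of a local diffeomorphism $U\to\mathbb R^n$ [14].

**(T4)** Leaky-ReLU MLPs of width $w$, with slopes allowed to vary between layers, approximate every smooth diffeomorphism of $\mathbb R^w$ [5].

We also use the theorems of Sard, Tietze, and Borsuk–Ulam, isotopy extension, and basic properties of Stiefel–Whitney classes [15].

## Methods

For the upper bound, we replace the target by an immersion $P:\mathbb R^n\to\mathbb R^w$ and approximately factor it as

$$P\approx(\text{diffeomorphism})\circ\Gamma\circ(\text{embedding}).$$

Depth supplies the two outer factors. One explicit map $\Gamma$ creates all the self-intersections. It accommodates double points in families of dimension about $w/2$ and triple points in families of dimension about $w/4$. By (T1), both conditions amount to $w\gtrsim4n/3$.

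### A Layer with Several Local Inverses

Fix $q\ge1$ and put $d=4q+1$. Choose real *nodes* $\theta_1,\dots,\theta_{2q}$ that are algebraically independent over $\mathbb Q$, and let

$$E_0=\big\{\big(p(\theta_1),\dots,p(\theta_{2q}),-p(\theta_1),\dots,-p(\theta_{2q}),0\big):\deg p<q\big\}\subset\mathbb R^d .$$

A nonzero vector $v+c\mathbf 1$ with $v\in E_0$ has at most $2q$ zero coordinates. Indeed, if $c\neq0$ it has at most one per node, and if $c=0$ it has at most $2(q-1)+1$. A generic subspace $E_1\supset E_0+\mathbb R\mathbf 1$ of dimension $2q+1$ is therefore determined by every set of $2q+1$ coordinates. Fix such an $E_1$.

Let $Q_0,Q_1$ be the orthogonal projections onto $E_0,E_1$, and put $Q_t=(1-t)Q_0+tQ_1$. Let $s\in\{0,1\}$. If a coordinate projection $D$ deletes a set of coordinates that determines $E_s$, then $\|DQ_sD\|<1$. Choose $\kappa\in(1,2)$ with $\kappa\|DQ_sD\|<1$ in all these finitely many cases. Define

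$$L_t(u)=u-\kappa Q_tu^+,\qquad \Gamma(u,t)=(L_t(u),t).\tag{2.1}$$

For fixed $t$, the map $L_t$ is a KAN layer. On $\mathbb R^w$ with $w\ge d+1$, we let $\Gamma$ fix the remaining coordinates.

Let $D_u$ be the projection onto the coordinates with $u_i\ge0$, and set

$$\mathcal R=\{(u,t):\kappa\|D_uQ_tD_u\|<1\}.$$

Deleting more coordinates cannot increase this norm. Hence $\mathcal R$ is open and is preserved by subtracting positive multiples of $\mathbf 1$ from $u$. It contains every point with all $u_i<0$. On $\mathcal R$ we invert $\Gamma$ locally by a contraction, as is done globally for invertible residual networks [16].

### Separating Pairs and Triples

Put $\gamma=2(\kappa-1)/\kappa\in(0,1)$. Given $a_1,a_2,a_3\in E_0$, define

$$u^j=a_j-\ell-\gamma(\mu-\ell),\qquad \ell=\min(a_1,a_2,a_3),\quad\mu=\operatorname{med}(a_1,a_2,a_3).\tag{2.2}$$

Given $\delta\in E_1$, define

$$u^1=\delta^+-\tfrac\gamma2|\delta|,\qquad u^2=\delta^--\tfrac\gamma2|\delta|.\tag{2.3}$$

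The triple (2.2) lies in one fiber of $L_0$, and the pair (2.3) lies in one fiber of $L_1$ (Lemma 4). The two formulas give the same $u^1,u^2$ when $a_3=(a_1+a_2)/2$ and $\delta=a_1-a_2$, so they can be joined continuously.

This handles the self-intersection set of $P$. We then shrink the domain onto a cone over that set, an idea adapted from Penrose, Whitehead, and Zeeman [17].

### Counting Lifted Features

For the lower bounds, say that a smooth map $L:\mathbb R^w\to\mathbb R^w$ *lifts with $k$ features* if $(L,\Theta):\mathbb R^w\to\mathbb R^{w+k}$ is an injective immersion for some smooth $\Theta$. This is the notion of a projected embedding, studied through odd difference maps in [18].

A generic KAN layer lifts with $\lfloor w/2\rfloor+1$ features (Lemma 8). The homotopy class of the difference map in $\mathbb R^{w+k}\setminus\{0\}$ is unchanged by each layer, so the number of features does not accumulate with depth (Lemma 9).

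## Results

We now state the bounds and compare the two architectures.

### Universal Approximation

Theorem 7 gives, for all $n,m\ge1$,

$$w_{\rm KAN}(n,m)\le\max\big(m,\ \lceil 4n/3\rceil+2\big).\tag{3.1}$$

For vector fields this is below $2n$ from $n=5$ onward. If $m\ge4n/3+2$, no hidden layer needs to be wider than the output.

### Fields That Must Be Lifted

Let $b\ge8$ be a power of two and let $n\ge\lfloor7b/6\rfloor-1$. Theorem 12 gives a single polynomial vector field which shows that

$$w_{\rm KAN}(n,n)\ge\tfrac23(n+b-1),\qquad w_{\rm MLP}(n,n)\ge n+b-1.\tag{3.2}$$

At $n=\lfloor7b/6\rfloor-1$, these bounds exceed $26n/21$ and $13n/7$. The field is built from octonion multiplication, which also defines the Hopf fibration $S^{15}\to S^8$.

| $n$ | KAN, necessary | KAN, sufficient | MLP, necessary |
|---|---|---|---|
| 8 | 10 | 13 | 15 |
| 17 | 22 | 25 | 32 |
| 36 | 45 | 50 | 67 |
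| 73 | 91 | 100 | 136 |
| 148 | 184 | 200 | 275 |

*Table 1. Widths for approximating all vector fields on $\mathbb R^n$ at unrestricted depth.*

### Comparison with Perceptrons

By Theorem 10, every KAN of width $w$ is approximable by MLPs of width $\lfloor3w/2\rfloor+1$, independently of its edge functions. Conversely, a single KAN layer on $\mathbb R^w$ can require MLP width at least $3w/2-3$. With (3.1), this gives

$$w_{\rm KAN}(n,n)\le\lceil4n/3\rceil+2<3n/2-3\le w_{\rm MLP}(n,n)\qquad(n\ge35).$$

## Discussion

The thesis of [2], that depth does not substitute for lifting, is correct in high dimensions, and the reason is topological. The lift that is required is much smaller than the classical $2n$:

$$\frac{26}{21}\le\limsup_{n\to\infty}\frac{w_{\rm KAN}(n,n)}n\le\frac43 .$$

We have not determined the exact constant. The KAN bound in (3.2) exceeds $n$ only when $n<2b-2$, so it gives nothing in dimensions at or slightly above a large power of two. The upper bound gives no estimate of depth. It also concerns approximation and not the recovery of short symbolic equations, which remains a separate reason to prefer a wide lifted model.

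## References

1. Z. Liu et al., KAN: Kolmogorov–Arnold networks, ICLR, 2025.
2. K. Slote, J. Fish, E. Bollt, KANDy: Kolmogorov–Arnold networks and dynamical system discovery, arXiv:2602.20413.
3. A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957).
4. B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.
5. G. Hwang, Minimum width for deep, narrow MLP: a diffeomorphism approach, arXiv:2308.15873.
6. Q. Zhou, X. Zhou, X.-S. Yang, Minimum block width for universal approximation by residual neural networks with inner width one, arXiv:2607.04597.
7. B. Chu, B. Weinkove, The minimal width of neural networks and immersions of real projective space, arXiv:2610.20229.
8. Y. Cai, Achieve the minimum width of neural networks for universal approximation, arXiv:2209.11395.
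9. V. Ismailov, Necessary and sufficient conditions for universality of Kolmogorov–Arnold networks, arXiv:2604.23765.
10. Y. Wang, J. W. Siegel, Z. Liu, T. Y. Hou, On the expressiveness and spectral bias of KANs, ICLR, 2025.
11. M. W. Hirsch, Immersions of manifolds, Trans. Amer. Math. Soc. 93 (1959).
12. M. Golubitsky, V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.
13. I. Bárány, S. B. Shlosman, A. Szűcs, On a topological generalization of a theorem of Tverberg, J. London Math. Soc. 23 (1981).
14. A. Phillips, Submersions of open manifolds, Topology 6 (1967).
15. D. Husemoller, *Fibre Bundles*, 3rd ed., Springer, 1994.
16. J. Behrmann et al., Invertible residual networks, ICML, 2019.
17. R. Penrose, J. H. C. Whitehead, E. C. Zeeman, Imbedding of manifolds in Euclidean space, Ann. of Math. 73 (1961).
18. P. M. Akhmetiev, S. A. Melikhov, Projected and near-projected embeddings, arXiv:1711.03520.
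19. M. Mahowald, A new infinite family in ${}_2\pi_*^s$, Topology 16 (1977).

## Proofs

Part (a) of the first lemma is a standard flow argument; compare [5].

**Lemma 1.** *KANs of width $w$ approximate (a) every smooth embedding $G$ of a closed ball into $\mathbb R^w$, and (b) the map $\Gamma$, if $w\ge d+1$.*

*Proof.* (a) Center the ball at $0$. The maps $G_s(x)=(G(sx)-G(0))/s$ form a smooth isotopy starting at $G_0=DG(0)$. By isotopy extension, $G$ is a linear map followed by the flow of a compactly supported time-dependent field and a translation.

Approximate the field on a large ball by one that is polynomial in space and piecewise constant in time. A polynomial field is a finite sum of fields $\lambda(u)^kv$, with $\lambda$ a nonzero linear form. By convergence of Euler's splitting scheme, the flow is approximated by compositions of maps $u\mapsto u+\epsilon\lambda(u)^kv$. Each of these is a KAN layer in linear coordinates that include $\lambda$, and linear maps are KAN layers.

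(b) With $0\log0=0$, the map

$$(u,t)\mapsto\big(u-\kappa Q_0u^+-\kappa\epsilon(Q_1-Q_0)(u^+\log u^+),\ t\big)$$

is a KAN layer. Precompose it with the diffeomorphism $(u,t)\mapsto(e^{t/\epsilon}u,t)$ and postcompose it with the inverse. The result is approximable by (a), and it equals

$$\Gamma(u,t)-\epsilon\big(\kappa(Q_1-Q_0)(u^+\log u^+),\,0\big).$$

Let $\epsilon\to0$. ∎

**Lemma 2.** *Let $Y\subset\mathbb R^w$ be compact and contained in the smooth image of a $k$-manifold, where $2k<w-1$. Every continuous $f:Y\to\mathbb R^w$ is a uniform limit of restrictions of diffeomorphisms of $\mathbb R^w$.*

*Proof.* Start with $h=\mathrm{id}$ and correct one coordinate at a time. By Sard's theorem, the secant directions of $h(Y)$ have measure zero in $S^{w-1}$. Choose a non-secant unit vector $v$ close to the basis vector $\mathbf e_i$. The orthogonal projection $\pi$ along $v$ is injective on $h(Y)$. Hence $f_i-h_i$ is uniformly approximated on $Y$ by $\varphi\circ\pi\circ h$ for some smooth $\varphi$.

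Compose $h$ with the diffeomorphism $u\mapsto u+\varphi(\pi u)v$. On $Y$ this adds $(f_i-h_i)\mathbf e_i$, up to an arbitrarily small error. Repeat for $i=1,\dots,w$. ∎

For $\nu>0$, choose a smooth 1-Lipschitz function $\phi_\nu$ that vanishes on $(-\infty,0]$ and is within $\nu$ of $\phi_0(s)=s^+$. Define $\Gamma_\nu$ by replacing $u^+$ with $\phi_\nu(u)$ in (2.1).

**Lemma 3.** *Let $K\subset\mathcal R\times\mathbb R^{w-d-1}$ be compact. For every sufficiently small $r>0$ there is $r'>0$ with the following property. For $z\in K$ and $0\le\nu<r'$, the map $\Gamma_\nu$ sends the open $r$-ball about $z$ homeomorphically onto a set containing the $r'$-ball about $\Gamma(z)$. If $\nu>0$, it does so diffeomorphically.*

*Proof.* Fix $(u_0,t_0)\in\mathcal R$ and put $D=D_{u_0}$. Near $u_0$ we have $\phi_\nu(u)=\phi_\nu(Du)$ for every $\nu$. The equation $u-\kappa Q_t\phi_\nu(Du)=y$ is equivalent to

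$$v=Dy+\kappa DQ_tD\,\phi_\nu(v),\qquad u=y+\kappa Q_t\phi_\nu(v).$$

For $t$ near $t_0$, the first equation is a fixed-point problem for a contraction, with constant independent of $\nu$. So on a fixed neighborhood of $(u_0,t_0)$, each $\Gamma_\nu$ agrees with a homeomorphism of a slab $|t-t_0|<\epsilon$. The inverses are locally Lipschitz, uniformly in $\nu$, and smooth when $\nu>0$. Since $\Gamma_\nu\to\Gamma$ locally uniformly, compactness of $K$ finishes the proof. ∎

For $s\in\{0,1\}$, call points $u^1,\dots,u^r\in\mathbb R^d$ *$s$-regular* if they are distinct and satisfy two conditions.

- **(R1)** For each $j$, the set $\{i:u^j_i\le0\}$ determines $E_s$.
- **(R2)** Suppose that $\xi^1,\dots,\xi^r\in E_s$ have sum zero, and that $\xi^j_i=0$ whenever $u^j_i<0<u^l_i$ for all $l\ne j$. Then every $\xi^j$ is zero.

**Lemma 4.** *(a) The points (2.2) have a common image under $L_0$.*

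*(b) Suppose that the vectors formed by the first $q$ coordinates of $a_1,a_2,a_3$ are nonzero, nonnegative, and have disjoint supports. Then the triple (2.2) is 0-regular. The pair $u^1,u^2$ is also 0-regular, and it remains so when $a_3$ is replaced by any point of the segment from $a_3$ to $(a_1+a_2)/2$.*

*(c) Let $\delta\in E_1$ be nonzero, and suppose that the median of its $d$ coordinates is zero. Then the pair (2.3) is 1-regular. If $Q_t\delta=\delta$, then $L_tu^1=L_tu^2$.*

*Proof.* (a) We have $(u^j)^-=\gamma z_j^+$ with $z_j=\mu-a_j$. The vector $z_j$ has the form $(y,-y,0)$. Hence $|z_j|\perp E_0$ and $Q_0z_j^+=\frac12Q_0z_j$. Since $u^+=u+u^-$ and $u^j-a_j$ is independent of $j$,

$$L_0u^j=(1-\kappa+\kappa\gamma/2)\,a_j+(\text{a vector independent of }j).$$

The coefficient of $a_j$ is zero.

(b) The points are distinct because $u^j-u^l=a_j-a_l$. Let $p_j$ be the polynomial that defines $a_j$. At each of the first $q$ nodes, each $p_j$ is weakly smallest or weakly largest among the three. This remains true for $j=1,2$ when $a_3$ is moved. So $u^j$ is nonpositive in one of the two coordinates belonging to each of these nodes, which gives (R1).

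For (R2), let $f_j$ be the polynomial that defines $\xi^j$. If $a_j$ is strictly smallest in coordinate $i$, then $u^j_i<0<u^l_i$ for $l\neq j$. Hence $f_j$ vanishes at every node where $p_j$ is strictly smallest or strictly largest.

There are at least $q+1$ nodes with $p_1\ne p_2$, and at each of them $p_1$ or $p_2$ is strictly extreme. Thus $f_1=-f_2$ forces $f_1=f_2=0$. This proves (R2) for the pair. For the triple, by symmetry, it remains to exclude the case where all three $f_j$ are nonzero.

Given three nonzero polynomials of degree less than $q$ with sum zero, give a node weight 2 if all three vanish there, weight 1 if exactly one does, and weight 0 otherwise. We claim that the total weight is at most $2q-1$. Suppose that $c$ nodes have weight 2, and divide out the corresponding linear factors. The quotients are described by $2(q-c)$ coefficients, one of which can be scaled to 1. Every node of weight 1 is algebraic over the field generated by these coefficients. By algebraic independence there are at most $2(q-c)-1$ such nodes, which proves the claim.

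Apply the claim to $(f_1,f_2,f_3)$ and to $(p_2-p_3,\,p_3-p_1,\,p_1-p_2)$. At a node where the $p_j$ take three values, the first weight is 2. Where they take two values, both weights are at least 1. Where they take one value, the second weight is 2. Summing over the nodes gives $4q\le4q-2$, a contradiction.

(c) We have $u^1-u^2=\delta$ and $(u^1)^+-(u^2)^+=\delta/\kappa$, so $L_tu^1-L_tu^2=\delta-Q_t\delta$. The coordinates of $u^1$ have the signs of $\delta$, and those of $u^2$ have the signs of $-\delta$. Because the median is zero, each point has at least $2q+1$ nonpositive coordinates, which gives (R1). Also, $\delta$ has at least $2q+1$ nonzero coordinates. The vector $\xi^1=-\xi^2$ vanishes on all of them, which gives (R2). ∎

The next lemma moves regular configurations into $\mathcal R$ while keeping each one in a single fiber.

**Lemma 5.** *Let $P:S\to Y$ be a locally injective continuous surjection of compact metric spaces. Let $u:S\to\mathbb R^d$ and $t:Y\to[0,1]$ be continuous. Suppose that for each $y$, the points $u(x)$ with $Px=y$ have a common image under $L_{t(y)}$. Suppose also that they are 1-regular, or that they are 0-regular and $t$ vanishes near $y$.*

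*Then there is a continuous $g=(\tilde u,t\circ P):S\to\mathcal R$ that is injective on each fiber of $P$, with $\Gamma\circ g$ constant on each fiber.*

*Proof.* For $\epsilon>0$ put $\eta(x)=(u(x)-\epsilon\mathbf 1)^+-u(x)^+$, so that $|\eta_i|\le\epsilon$. Let $J(x)$ be the projection onto the coordinates with $u_i(x)>0$. We seek a continuous $\zeta:Y\to\mathbb R^d$ satisfying the following, with $c,C>0$ independent of $\epsilon$:

1. $\|\zeta\|\le C\epsilon$.
2. $\zeta_i(Px)=0$ unless $|u_i(x)|\ge c$.
3. $Q_{t(Px)}\big(\eta(x)+J(x)\zeta(Px)\big)$ is constant on each fiber.

These conditions are convex. By a finite partition of unity, it suffices to meet them on a neighborhood of each $y$ that does not depend on $\epsilon$.

Let the fiber of $y$ be $x_1,\dots,x_r$, with $s$-regular image as in the hypothesis. Let $I$ be the set of coordinates in which no $u(x_j)$ vanishes. The linear map

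$$\mathbb R^I\to E_s^r/\text{diagonal},\qquad\zeta\mapsto\big(Q_sJ(x_j)\zeta\big)_j\tag{A.1}$$

is onto. Indeed, a functional that annihilates its image is a tuple $(\xi^j)\in E_s^r$ with sum zero. Testing it on the basis vectors of $\mathbb R^I$ gives the hypothesis of (R2), so it is zero.

Choose a compact neighborhood $N$ of $y$ whose preimage is a disjoint union of compact sets $S_j\ni x_j$, each mapped injectively by $P$. Take $N$ so small that each $u_i$ with $i\in I$ has constant nonzero sign on each $S_j$, and that $t|_N=0$ if $s=0$. Then $Q_tQ_s=Q_t$ on $N$.

Transport $\eta|_{S_j}$ to $P(S_j)$ and extend it to a continuous $\eta_j$ on $N$ with the same bound. Apply a fixed linear right inverse of (A.1) to $(-Q_s\eta_j)_j$. The resulting $\zeta$ satisfies conditions 1–3 over $N$.

Now put $\tilde u=u-\epsilon\mathbf 1+\zeta\circ P$. For small $\epsilon$, conditions 1 and 2 give

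$$\tilde u^+=u^++\eta+J\,(\zeta\circ P),\qquad \tilde u_i<0\ \text{ whenever }u_i\le0 .$$

The identity and condition 3 show that $L_t\tilde u$ is constant on fibers. The inequality, (R1), and the choice of $\kappa$ show that $g$ takes values in $\mathcal R$. Differences within a fiber are unchanged, so $g$ is injective on fibers. ∎

**Proposition 6.** *Let $3w\ge4n+6$ and $q=\lfloor(w-2)/4\rfloor$. Let $P:\mathbb R^n\to\mathbb R^w$ be an immersion with normal crossings that is not injective on a closed ball $B$. Then there is a continuous $g:B\to\mathcal R\times\mathbb R^{w-d-1}$ that is injective on each fiber of $P|_B$, with $\Gamma\circ g$ constant on each fiber.*

*Proof.* Let $Z$ and $T$ be the manifolds of ordered double and triple points. Since $w\le4q+5$, the hypothesis gives

$$2(2n-w)\le w-6\le4q-1,\qquad 4(3n-2w)\le w-18\le4q-13 .$$

Therefore

$$\dim Z\le2q-1,\qquad\dim T\le q-4 .\tag{A.2}$$

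In particular $q\ge1$. There are no quadruple points, because $4n<3w$. Since $P$ is locally injective, the parts $Z_B,T_B$ with all entries in $B$ are compact. Forgetting the third entry identifies $T_B$ with a closed subset of $Z_B$. Let $S\subset B$ be the set of first entries of $Z_B$.

*Triple points.* The symmetric group on three letters acts freely on $T$. Triangulate the quotient and extend over cells, using (T2) and (A.2). This gives an equivariant map $(\pi_1,\pi_2,\pi_3)$ from $T$ to the triples of probability vectors in $\mathbb R^q$ with disjoint supports.

Extend the $\pi_j$ from $T_B$ to continuous maps $Z_B\to\mathbb R^q$, in such a way that swapping a pair exchanges $\pi_1$ with $\pi_2$ and preserves $\pi_3$. Then replace each $\pi_j$ by $(\pi_j-\operatorname{med}(\pi_1,\pi_2,\pi_3))^+$. This changes nothing on $T_B$, and it makes the vectors nonnegative with disjoint supports everywhere. All three are nonzero on some closed symmetric neighborhood $W$ of $T_B$ in $Z_B$. If $T_B$ is empty, take $W$ empty. Let $a_j\in E_0$ be the vector whose first $q$ coordinates are $\pi_j$.

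*Double points.* On $W$, the class of $a_1-a_2$ is a nowhere zero map into $E_1/\mathbb R\mathbf 1$ that is odd under the swap. It is thus a section of a vector bundle of rank $2q>\dim Z$ over the quotient of $Z$ by the swap. By general position it extends to a nowhere zero odd map on $Z_B$. Represent each class by its unique vector whose coordinates have median zero. This gives a continuous odd map $\delta:Z_B\to E_1\setminus\{0\}$. Vectors of $E_0$ already have median zero, so $\delta=a_1-a_2$ on $W$.

*Joining the formulas.* Choose a continuous symmetric $\tau:Z_B\to[0,2]$ that equals $0$ on $T_B$ and $2$ outside the interior of $W$. Put $t=(\tau-1)^+$. Assign points $u^1,u^2$ to each $(x,x')\in Z_B$ as follows.

- If $\tau\le1$, use (2.2) with $a_3$ replaced by $(1-\tau)a_3+\tau(a_1+a_2)/2$.
- If $\tau\ge1$, use (2.3).

The formulas agree at $\tau=1$, and swapping the pair exchanges $u^1$ with $u^2$. On a triple fiber, equivariance shows that $u^1$ depends only on $x$. Thus $u(x)=u^1$ is well defined on $S$, and $t$ is well defined on $P(S)$. Both are continuous, since $S$ and $P(S)$ are quotients of the compact space $Z_B$.

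We have $Q_t\delta=\delta$ everywhere, because $\delta\in E_0$ on $W$ and $t=1$ off $W$. Lemma 4 now verifies the hypotheses of Lemma 5, with 0-regularity where $\tau<1$ and 1-regularity where $\tau\ge1$. This gives $g:S\to\mathcal R$.

*Extension to the ball.* Extend $g$ continuously to $B$. The extension lies in $\mathcal R$ on a neighborhood of $S$. Subtract $\chi(x)\mathbf 1$ from its first $d$ coordinates, where $\chi\ge0$ is continuous, vanishes on $S$, and is large outside that neighborhood. The result lies in $\mathcal R$ everywhere. Set the remaining coordinates to zero. ∎

**Theorem 7.** *For all $n,m\ge1$, KANs of width $w=\max(m,\lceil4n/3\rceil+2)$ approximate every continuous map $\mathbb R^n\to\mathbb R^m$.*

*Proof.* Pad the target with zero coordinates. By (T1), it suffices to approximate an immersion $P:\mathbb R^n\to\mathbb R^w$ with normal crossings on a closed ball $B$ centered at $0$. If $P|_B$ is injective, apply Lemma 1.

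Otherwise take $g$, $S$, $Z$, and $Z_B$ from Proposition 6 and its proof. Then $\Gamma\circ g=f\circ P$ for a continuous $f:P(B)\to\mathbb R^w$. Apply Lemma 3 to $K=g(B)$, choosing $r$ so small that

$$\|g(x)-g(x')\|>2r\qquad\text{for all }(x,x')\in Z_B.\tag{A.3}$$

*Factorization near a cone.* Let $C=\{sx:0\le s\le1,\ x\in S\}$. The compact set $P(C)$ lies in a smooth image of $\mathbb R\times Z$. This manifold has dimension at most $2q$, and $4q<w-1$. Lemma 2 gives a diffeomorphism $h$ with $\|hP-\Gamma g\|<r'$ on $C$. The same inequality holds on $B\cap C_\epsilon$ for some open $\epsilon$-neighborhood $C_\epsilon$ of $C$.

For $x\in B\cap C_\epsilon$ and $0<\nu<r'$, let $g_\nu(x)$ be the unique point of the open $r$-ball about $g(x)$ such that

$$\Gamma_\nu(g_\nu(x))=h(P(x)).$$

Locally, $g_\nu$ is $hP$ followed by a smooth local inverse of $\Gamma_\nu$, so it is a smooth immersion. If $g_\nu(x)=g_\nu(x')$, then $Px=Px'$ and $\|g(x)-g(x')\|<2r$. By (A.3), $x=x'$. So $g_\nu$ is injective.

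*Shrinking the ball.* Let $\psi_s$ be the flow of $V(x)=-\chi(x)x$, where $\chi:\mathbb R^n\to[0,1]$ is smooth, vanishes near $C$, and equals 1 outside $C_\epsilon$. The set $C_\epsilon$ is a star-shaped neighborhood of $0$. Hence $\psi_s(B)\subset B\cap C_\epsilon$ for some large $s$, which we fix.

There is a smooth compactly supported field $\hat V$ on $\mathbb R^w$ with $\hat V(Px)=DP(x)V(x)$ for $x\in B$. Near a point of $P(S)$, take it to be zero. Near any other point of $P(B)$ there is a single embedded sheet, from which the field extends. Patch these choices with a partition of unity. The flow $H_s$ of $\hat V$ satisfies $H_sP=P\psi_s$ on $B$. Therefore

$$P=(hH_s)^{-1}\circ\Gamma_\nu\circ(g_\nu\psi_s)\qquad\text{on }B.$$

The diffeomorphism $hH_s$ does not depend on $\nu$, and the embeddings $g_\nu\psi_s$ have uniformly bounded images. So $(hH_s)^{-1}\circ\Gamma\circ(g_\nu\psi_s)$ tends to $P$ uniformly as $\nu\to0$. By Lemma 1, all three factors are approximable at width $w$. ∎

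We now turn to the lower bounds. A network of width $w$ is regarded as a composition of self-maps of $\mathbb R^w$, by padding with zeros.

**Lemma 8.** *Every KAN layer $\mathbb R^w\to\mathbb R^w$ is a limit of maps that lift with $\lfloor w/2\rfloor+1$ features. Every MLP of width $w$ is a limit of compositions of maps that lift with one feature.*

*Proof.* Put $k=\lfloor w/2\rfloor+1$ and $l=w-k$, so that $2l<w$. After smoothing the edge functions, write the layer as $\varphi(u')+\psi(u'')$ with $u'\in\mathbb R^k$ and $u''\in\mathbb R^l$.

For a generic linear map $\Lambda$, the map $\psi+\Lambda$ is an injective immersion. To see this, consider the solutions $(\Lambda,a,v)$ with $v\ne0$ of either equation

$$\psi(a+v)-\psi(a)+\Lambda v=0,\qquad D\psi(a)v+\Lambda v=0 .$$

In each case they form a manifold of dimension $wl+2l-w<wl$. Its projection to the space of matrices $\Lambda$ has measure zero. With a small generic $\Lambda$, the perturbed layer lifts with the features $u'$.

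In an MLP, perturb the affine maps to be invertible, smooth the activations, and apply them one coordinate at a time. A map that changes one coordinate lifts with the old value of that coordinate as its only feature. ∎

Let $X$ be a compact space with an involution $\iota$. For a continuous $p:X\to\mathbb R^n$, write $\Delta p=p-p\circ\iota$. This map is odd with respect to $\iota$.

**Lemma 9.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, with $\Delta(Fp)$ nowhere zero. There is $\epsilon>0$ with the following property. If a network of width $w$ is within $\epsilon$ of $F$ on $p(X)$, then $\Delta p$ and $\Delta(Fp)$ are homotopic through odd maps $X\to\mathbb R^{w+k}\setminus\{0\}$. Here $k=\lfloor w/2\rfloor+1$ for a KAN and $k=1$ for an MLP.*

*Proof.* Take $\epsilon=\frac14\min\|\Delta(Fp)\|$. By Lemma 8, there is a composition $\Phi$ of maps that lift with $k$ features such that $\|\Phi-F\|<2\epsilon$ on $p(X)$. The straight-line homotopy from $\Delta(\Phi p)$ to $\Delta(Fp)$ avoids zero. Since $\Phi$ separates $p(x)$ from $p(\iota x)$, so does every initial part of the composition.

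It therefore suffices to treat one factor $L$ and a map $p':X\to\mathbb R^w$ with $\Delta(Lp')$ nowhere zero. Let $\hat L=(L,\Theta)$ be the lift. Scaling $\Theta$ joins $\Delta(Lp')$ to $\Delta(\hat Lp')$. The injective maps $u\mapsto(\hat L(su)-\hat L(0))/s$ then join this to $D\hat L(0)\,\Delta p'$. Finally, since $k\ge1$, the linear injections $\mathbb R^w\to\mathbb R^{w+k}$ form a path-connected space. So $D\hat L(0)$ can be moved to the standard inclusion. All three homotopies are odd and avoid zero. ∎

**Theorem 10.** *(a) Every KAN of width $w$ is approximable by leaky-ReLU MLPs of width $\lfloor3w/2\rfloor+1$.*

*(b) For each $w\ge5$, some KAN layer $F:\mathbb R^w\to\mathbb R^w$ is not approximable by MLPs of width less than $3w/2-3$, at any depth and with any continuous activations.*

*Proof.* (a) By Lemma 8, each layer is approximately an injective immersion into $\mathbb R^{\lfloor3w/2\rfloor+1}$ followed by a projection. On a ball, this immersion extends to a diffeomorphism by the isotopy used in Lemma 1. Apply (T4) and compose.

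(b) Take $q=\lfloor(w-1)/4\rfloor$ and $F=L_1\times\mathrm{id}_{\mathbb R^{w-d}}$. Let $S^{2q-1}$ be the unit sphere of $E_1/\mathbb R\mathbf 1$, and let $\delta(x)$ be the representative of $x$ whose coordinates have median zero. Apply (2.3), Lemma 4(c), and Lemma 5 to the covering $S^{2q-1}\to\mathbb{RP}^{2q-1}$ with $t=1$. After padding with zeros, we obtain $g:S^{2q-1}\to\mathbb R^w$ with

$$g(x)\ne g(-x),\qquad Fg(x)=Fg(-x).$$

Let $D^w$ be the closed unit ball and let $c>0$ be small. By Lemma 3, for $(x,\xi)\in S^{2q-1}\times D^w$ there is a unique $p(x,\xi)$ near $g(x)$ with $Fp(x,\xi)=Fg(x)+c\xi$. It depends continuously on $(x,\xi)$.

Use the involution $(x,\xi)\mapsto(-x,-\xi)$ and put $X=S^{2q-1}\times S^{w-1}$. The odd map $\Delta p$ is nowhere zero on all of $S^{2q-1}\times D^w$. The odd map $\Delta(Fp)=2c\xi$ extends from $X$ to $D^{2q}\times S^{w-1}$ without zeros.

Suppose that MLPs of width $w'$ approximate $F$. Lemma 9 joins these two maps over $X$. Gluing along a collar gives an odd map

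$$S^{w+2q-1}\cong\partial(D^{2q}\times D^w)\to\mathbb R^{w'+1}\setminus\{0\}.$$

By the Borsuk–Ulam theorem, $w'\ge w+2q-1\ge3w/2-3$. ∎

The next lemma is an explicit form of the doubling construction on $S^7\to SO$ that underlies Mahowald's family [19]. We prove the version that we need.

**Lemma 11.** *For each power of two $b\ge8$, there are a closed connected smooth $(b-1)$-manifold $M\subset\mathbb R^{\lfloor7b/6\rfloor-1}$, a continuous map $A:M\to SO(b)$, and a unit vector $v$ such that $x\mapsto A(x)v\in S^{b-1}$ has degree one modulo 2.*

*Proof.* For $b=8$, let $M$ be the unit octonions, let $A(x)$ be left multiplication by $x$, and let $v=1$.

Given $(M,A,v)$ for $b$, define

$$M'=M\times M\times[0,\tfrac\pi2]\big/\big((x,y,\tfrac\pi2)\sim(y,x,0)\big),$$

$$A'(x,y,s)=R_s\big(A(x)\oplus A(y)\big)R_s^{-1},\qquad R_s=\begin{pmatrix}\cos s\,I&-\sin s\,I\\ \sin s\,I&\cos s\,I\end{pmatrix}.$$

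The map $A'$ respects the identification. With $\alpha=A(x)v$ and $\beta=A(y)v$,

$$A'(x,y,s)(v,0)=\big(\alpha\cos^2s+\beta\sin^2s,\ (\alpha-\beta)\sin s\cos s\big)=:(a,z).$$

This map factors through the mapping torus of the swap on $S^{b-1}\times S^{b-1}$. The first factor, $(x,y,s)\mapsto(\alpha,\beta,s)$, has odd degree by induction.

The second factor is a homeomorphism over the open set $z\ne0$ of $S^{2b-1}$. Indeed, a preimage must satisfy $\alpha=a+z\tan s$ and $\beta=a-z\cot s$. The equation $\|a+\lambda z\|^2=1$ has two real roots with product $-1$, and these determine $s$ uniquely and continuously. Hence the composite has odd degree.

Suppose that $M\subset\mathbb R^l$. Then $M'$ lies in the mapping torus of the swap on $\mathbb R^{2l}$, a linear map of determinant $(-1)^l$. For even $l$, this torus is $S^1\times\mathbb R^{2l}$, which embeds in $\mathbb R^{2l+1}$. For odd $l$, adding one reflected coordinate gives an embedding in $\mathbb R^{2l+2}$. The resulting dimensions $8,17,36,73,\dots$ alternate between $\frac{7b}6-\frac43$ and $\frac{7b}6-\frac53$. In both cases they equal $\lfloor7b/6\rfloor-1$. ∎

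**Theorem 12.** *Let $b\ge8$ be a power of two and let $n\ge\lfloor7b/6\rfloor-1$. There are a polynomial vector field $F$ on $\mathbb R^n$ and $\epsilon>0$ with the following property. Every KAN within $\epsilon$ of $F$ on $[0,1]^n$ has width at least $\frac23(n+b-1)$. Every such MLP has width at least $n+b-1$.*

*Proof.* Take $M,A,v$ from Lemma 11, and place $M$ inside $(0,1)^n$. After a homotopy, we may assume that $A$ is smooth and that $-v$ is a regular value of $x\mapsto A(x)v$. Put $\bar A=A\oplus I_{n-b}$.

Apply (T3) on a tubular neighborhood of $M$, and approximate the resulting map in $C^1$ near $M$ by a polynomial map $F$. Then $DF|_M$ is homotopic to $\bar A$ through maps into $GL_n(\mathbb R)$.

Let $X=M\times S^{n-1}$ and $\iota(x,\xi)=(x,-\xi)$. Put $p(x,\xi)=x+c\xi$ with $c>0$ small. Then

$$\Delta p=2c\xi,\qquad\Delta(Fp)=2c\,DF(x)\xi+o(c).$$

Take $\epsilon$ from Lemma 9, and suppose that a network of width $w$ is within $\epsilon$ of $F$. Then $\bar A(x)\xi$ and $\xi$ are homotopic through odd maps into $\mathbb R^{w+k}\setminus\{0\}$.

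Consider the vector bundle

$$E=M\times[0,1]\times\mathbb R^n\big/\big((x,0,\xi)\sim(x,1,\bar A(x)\xi)\big)$$

over $M\times S^1$. The homotopy defines a nowhere zero, fiberwise odd map from the sphere bundle of $E$ to $\mathbb R^{w+k}$. This is a nowhere zero section of $w+k$ copies of the tautological line bundle over the projective bundle $\mathbb P(E)$. If $\lambda\in H^1(\mathbb P(E);\mathbb Z/2)$ is the class of that line bundle, it follows that

$$\lambda^{w+k}=0.\tag{A.4}$$

Next we compute the Stiefel–Whitney classes $\mathsf w_i$ of $E$. The bundle $E$ is the sum of a trivial bundle and the rank-$b$ bundle defined by $A$. The latter has the section $(1-s)v+sA(x)v$, which vanishes exactly where $s=\frac12$ and $A(x)v=-v$. These zeros are transverse and odd in number, so $\mathsf w_b\ne0$.

Since $E$ is trivial over $M\times\{0\}$, every $\mathsf w_i$ with $i>0$ is a multiple of the generator of $H^1(S^1;\mathbb Z/2)$. Hence $\mathsf w_i\mathsf w_j=0$ for all $i,j>0$.

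The mod 2 cohomology of $\mathbb P(E)$ is free over that of $M\times S^1$ on $1,\lambda,\dots,\lambda^{n-1}$, and

$$\lambda^n=\sum_{i=1}^b\mathsf w_i\lambda^{n-i}.$$

In particular, $\mathsf w_i\lambda^n=0$ for $i>0$. Multiplying the relation by $\lambda^{b-1}$ therefore leaves

$$\lambda^{n+b-1}=\mathsf w_b\lambda^{n-1}\ne0 .$$

Together with (A.4), this gives $w+k\ge n+b$. Substituting $k=\lfloor w/2\rfloor+1$ for a KAN and $k=1$ for an MLP proves both bounds. ∎
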